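\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cls}{\mathcal{P}}
\newcommand{\info}{\mathcal{I}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\opt}{^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The memory traffic of asynchronous stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often asynchronous processors must touch shared memory to
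solve a smooth, strongly convex stochastic problem in fixed dimension $d$ with
sub-exponential gradient noise. There are $n$ gradient evaluations, $m$
processors with $M \asymp \log n$ bits of cache and a free step counter each,
and at most $Q$ atomic accesses to shared memory, where $m \ll Q \ll n$ are
powers of $n$. If the gradient is linear near the optimum up to a remainder of
order $1+\gamma$, and delays may depend on the data, then the traffic needed
for asymptotic efficiency is $\max\{m^2, n^{1+1/(1+\gamma)}4^{-M/d}\}$, to first
order in the exponent. The term $m^2$ disappears if delays do not depend on the
data. Away from the critical exponents we find the exact asymptotic minimax
risk, which is a step function of the resources. For $\gamma=0$ we also find
the minimax exponent where the rate $n^{-1/2}$ is out of reach. The lower
bounds apply to all algorithms in the model.
\end{abstract}

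\section{Introduction}

Suppose that $m$ processors, which share a memory and never wait for one
another, have $n$ stochastic gradients with which to solve
\begin{equation}
  \label{eqn:problem}
  \mathop{\rm minimize}_{x \in \R^d} ~ f(x) := \E[F(x;W)].
\end{equation}
Duchi, Chaturapruek, and R\'e~\cite{DCR} showed that, under conditions on
smoothness and delays, the averaged \textsc{Hogwild!}\ iteration~\cite{Niu} has
the optimal limiting covariance $H^{-1}\Sigma H^{-1}$ of sequential
averaging~\cite{PJ}. Here $H$ is the Hessian and $\Sigma$ the gradient
covariance at the minimizer $x\opt$. Their iteration touches shared memory at
every step. In their experiments the resulting cache misses limited the
speedup, and mini-batching recovered much of it. They concluded by calling for
a theory of memory access for these methods, comparable to the one in numerical
linear algebra~\cite{HK,BDHS}.

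We give such a theory in fixed dimension. Each processor has a private
\emph{cache} of $M$ bits. It also knows its identity and its \emph{clock}, the
number of steps it has taken. A step consists of three actions.
\begin{enumerate}[(i)]
\item Depending on its cache and clock, the processor may access shared memory.
\item It chooses $x$ and obtains $g = \nabla F(x;W)$ for a fresh sample $W$.
\item It may access shared memory. It then rewrites its cache and forgets
  everything else.
\end{enumerate}
Within a step the processor has unlimited computation and scratch space, and
fresh private coins, tossed after the decision in~(i). Shared memory is
unbounded. An access is atomic and may read and change it arbitrarily. A
procedure has \emph{traffic} $Q$ if no execution contains more than $Q$
accesses.

A scheduler interleaves the actions. It must let at least $n$ steps finish, and
then stops at a finite time of its choice. The estimate $\hat x$ is a function
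of the final shared memory. An \emph{oblivious} scheduler fixes its choices in
advance. An \emph{adaptive} scheduler may randomize, knows the problem and the
procedure, and sees everything that has happened so far. It models delays that
depend on the data.

\subsection{Main results and outline}

We take $m \ll Q \ll n$ to be powers of $n$ and $M$ proportional to $\log n$.
The objective is smooth and strongly convex, the noise is sub-exponential, and
$\gamma \in [0,1]$ measures how close $\nabla f$ is to linear near $x\opt$.
Theorem~\ref{thm:constant} shows that, except at critical exponents, the best
procedure keeps exactly
\[
  k = \left\lfloor \frac{2M - \frac{d}{1+\gamma}\log_2 n}{\log_2 (n/Q)}
  \right\rfloor
\]
of the $d$ directions of each gradient (with $k$ truncated to $[0,d]$), and it
gives the resulting minimax constant. A processor needs
$\frac{d}{2(1+\gamma)}\log_2 n$ bits to remember where to query, and
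$\frac12\log_2(n/Q)$ bits for each direction that it carries from one access to
the next. Leftover bits do not improve the constant. In particular, no encoding
improves on mini-batching a $k$-dimensional projection of the gradient.

That statement holds for oblivious schedulers, and for adaptive ones when
$Q \gg m^2$. Against adaptive schedulers every procedure has mean squared error
at least of order $m^2/(nQ)$, however large the caches. Thus with ample cache,
data-dependent delays raise the traffic needed for efficiency from about $m$ to
about $m^2$. Theorem~\ref{thm:rate} gives, for $\gamma = 0$, the minimax
exponent throughout the range where the rate $n^{-1/2}$ is lost.

Section~\ref{sec:results} states the theorems, Section~\ref{sec:proofs} proves
them, and the appendix proves three supporting lemmas.

\subsection{Related work}

Work on asynchronous gradient methods has concentrated on delay. Rates that
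depend on the number of processors rather than on the longest delay appear
in~\cite{MBEW,KSJ}, and adaptive or data-dependent delays are studied
in~\cite{ADK,Dahan}. The lower bounds of~\cite{DRY,WWSMS} restrict which
gradients a query may depend on, but not what a processor may store. Wang,
Wang, and Srebro~\cite{WWS} give algorithms that trade memory for
communication. Lower bounds for short messages go back at least
to~\cite{ZDJW,Shamir}; we follow~\cite{BHO} in combining a bound on Fisher
information with the van Trees inequality. The bounds of~\cite{HK,BDHS} concern
a prescribed set of arithmetic operations, whereas we prescribe only the
accuracy of the answer.

The closest work concerns a single finite-memory machine reading a stream;
see~\cite{BOS} for a survey. Braverman, Garg, and Woodruff~\cite{BGW} showed
that approximating a majority takes $\Omega(\log n)$ bits, by charging
information to every time scale. Wu, Wang, and Deng~\cite[Lemma B.3]{WWD} bound
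the trace of the Fisher information that $w$ states retain from $n$ Gaussian
samples by $2n(2\log w+d)/\log(n+2)$. Our Lemma~\ref{lem:directions} also
charges every scale. In fixed dimension it halves the leading coefficient,
rounds it down to an integer, and counts only states that make informative
queries. All three refinements are needed for an exact constant.

Braverman, Garg, and Zamir~\cite{BGZ} found the threshold $n^{-1/3}$ for
detecting the bias of a coin with little memory. Lemma~\ref{lem:amplify} is a
version of their idea of recursion without a stack. The proof of
Lemma~\ref{lem:cube} adapts the argument of Paterson et al.~\cite{PPTWZ} for
the maximum overhang of a pile of blocks. The term $m^2$ is analogous to the
cost of an asynchronous shared coin~\cite{Aspnes,AC}, and we derive it with the
overlapping-neighborhoods argument of robust statistics~\cite{Huber}. We know
of no earlier matching bounds that relate cache, traffic, and accuracy for
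problem~\eqref{eqn:problem}.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean or operator norm,
$\norm{X}_{L^s} = (\E\norm{X}^s)^{1/s}$, $t_+ = \max\{t,0\}$, and $\Pi$ for
projection onto the unit ball. Logarithms are natural unless marked. Constants
$c,C>0$ may change between lines and depend on the fixed parameters, but not on
$n$ or on the procedure. We always take $n$ large.

\section{Main results}
\label{sec:results}

Fix $d$, constants $0<\lambda<L$, and $\gamma \in [0,1]$. Let
$\omega(u) = u^\gamma$ if $\gamma>0$, and $\omega(u) = 1/\log(e+1/u)$ if
$\gamma=0$.

\begin{assumption}
  \label{ass:f}
  The function $f$ is twice continuously differentiable, with
  $\lambda \Id \preceq \nabla^2 f \preceq L\,\Id$ and $\norm{x\opt} \le 1$.
  With $H = \nabla^2 f(x\opt)$, for $\norm{x} \le 2$,
  \[
    \norm{\nabla f(x) - H(x-x\opt)} \le L \norm{x-x\opt}\,
    \omega(\norm{x-x\opt}).
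  \]
\end{assumption}

\begin{assumption}
  \label{ass:noise}
  For $\norm{x} \le 2$, the noise $\xi(x) = \nabla F(x;W) - \nabla f(x)$ is
  centered and $\E e^{\norm{\xi(x)}/L} \le 2$. Its covariance $\Sigma(x)$
  satisfies $\norm{\Sigma(x) - \Sigma} \le L\norm{x-x\opt}$, where
  $\Sigma = \Sigma(x\opt) \succeq \lambda \Id$.
\end{assumption}

For $\gamma>0$ the remainder condition is the one in~\cite{PJ,DCR}. Let
$\cls_\gamma$ be the class of problems satisfying both assumptions, and
$\cls_\gamma(H,\Sigma)$ the subclass with given $H$ and $\Sigma$. Throughout,
we fix $\lambda\Id \prec H \prec L\,\Id$ and $\Sigma \succeq \lambda \Id$ such
that $\normal(0,\Sigma)$ obeys the tail bound in Assumption~\ref{ass:noise}.

\begin{assumption}
  \label{ass:resources}
  For fixed $\mu>0$ and $0 \le p<q<1$, we have
  $M = \lfloor \mu \log_2 n\rfloor$, $m = \lfloor n^p \rfloor$, and
  $Q = \lfloor n^q \rfloor$.
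\end{assumption}

For either type of scheduler, the minimax risk is
\[
  \risk_n = \inf_{\text{procedures}} ~ \sup_{\cls_\gamma(H,\Sigma)} ~
  \sup_{\text{schedulers}} \E\norm{\hat x - x\opt}^2.
\]

\subsection{The optimal constant}

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $H^{-1}\Sigma H^{-1}$. Set
$V_0 = \infty$ and, for $1 \le k \le d$,
\begin{equation}
  \label{eqn:Vk}
  V_k = \min\bigg\{\sum_{i=1}^d \frac{\sigma_i}{\phi_i} ~:~
  0<\phi_i \le 1, ~ \sum_{i=1}^d \phi_i \le k\bigg\}.
\end{equation}
Then $V_1 > \dots > V_d = \tr(H^{-1}\Sigma H^{-1})$. One should think of
$\phi_i$ as the fraction of gradients whose $i$th direction is kept.

\begin{theorem}
  \label{thm:constant}
  Let Assumptions~\ref{ass:f}--\ref{ass:resources} hold, and define
  \[
    \kappa = \frac{2\mu - d/(1+\gamma)}{1-q}, \qquad
    k = \min\{d, \lfloor \kappa_+ \rfloor\}.
  \]
  \begin{enumerate}[(a)]
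  \item For both types of scheduler, $\liminf_n n\risk_n \ge V_k$.
  \item Suppose $\kappa \notin \{1,\dots,d\}$. If the scheduler is oblivious,
    or if it is adaptive and $2p<q$, then $n\risk_n \to V_k$.
  \item For adaptive schedulers, $\risk_n \ge c\,m^2/(nQ)$, even with
    unlimited caches. In particular $n \risk_n \to \infty$ if $2p>q$.
  \end{enumerate}
\end{theorem}

The proof of (a) applies to every fixed schedule of $n$ steps, even one known
to the procedure. For $k \ge 1$, the procedure in (b) does not know $H$ or
$\Sigma$. Say that \emph{efficiency is attainable} if
$n\risk_n \to \tr(H^{-1}\Sigma H^{-1})$. Solving $\kappa=d$ for $q$ gives the
following.

\begin{corollary}
  Under Assumptions~\ref{ass:f}--\ref{ass:resources}, let
  \[
    q\opt = \max\Big\{2p, ~ 1 + \frac{1}{1+\gamma} - \frac{2\mu}{d}\Big\}.
  \]
  Against adaptive schedulers, efficiency is attainable if $q>q\opt$ and is not
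  attainable if $q<q\opt$. The same holds for oblivious schedulers with $p$ in
  place of $2p$.
\end{corollary}

\subsection{The optimal rate}

When $n\risk_n \to \infty$, the question becomes which power of $n$ is
achievable. We answer it for $\gamma=0$.

\begin{theorem}
  \label{thm:rate}
  Let Assumptions~\ref{ass:f}--\ref{ass:resources} hold with $\gamma=0$. Put
  $\beta = q/2$ for oblivious schedulers and $\beta = \min\{q/2, q-p\}$ for
  adaptive ones. Then $\risk_n = n^{-2a\opt+o(1)}$, where
  \[
    a\opt = \max\bigg\{\beta, ~ \min\Big\{\beta + \frac{1-q}{2}, ~
    \frac{3\beta + 1-q+\mu}{d+3}\Big\}\bigg\}.
  \]
\end{theorem}

Each expression corresponds to a way of using the steps between accesses. In
the first they are wasted. In the second their gradients are summed. In the
third the cache cannot hold the sum, and the processor waits so that its clock
can stand in for memory. The upper bound uses only smoothness, strong
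convexity, $\norm{x\opt}\le1$, and the centering and tails of the noise.

\subsection{Examples}

\paragraph{A staircase}
Let $d=2$, $\gamma=1$, $H=\Sigma=\Id$, $p=0$, and $q=1/2$. Then $n\risk_n$ tends
to $\infty$ for $\mu<3/4$, to $4$ for $3/4<\mu<1$, and to $2$ for $\mu>1$.

\paragraph{Many processors}
Let $m = n^{1/3}$ and $\mu>d$. With oblivious delays, traffic $n^{1/3+\eps}$
suffices for efficiency. With adaptive delays the threshold is $n^{2/3}$. At
$Q=n^{1/2}$ and $\gamma=0$, the optimal mean squared error against adaptive
delays is $n^{-5/6+o(1)}$.

\section{Proofs}
\label{sec:proofs}

\paragraph{Outline}
For the lower bounds we hide a perturbation of a quadratic in a small random
ball, so that few cache states lead to informative queries. We cut the
execution into runs between accesses, and bound the information that survives
each run. For the upper bounds we divide the work into identical jobs, which
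any processor can perform.

\subsection{Two information inequalities}

A \emph{chain} of length $\ell$ is a sequence $S_t = \psi_t(S_{t-1},\xi_t)$ in
a Borel space, with $S_0$ fixed and $\xi_t$ independent $\normal(0,\Id)$
vectors in $\R^d$. It carries increments $z_t = z_t(S_{t-1},\xi_t)$ with
$\E[z_t \mid S_{t-1}] = 0$. These vanish unless $S_{t-1}$ lies in a finite set
$\mathcal{A}_t$ of \emph{active} states. There may be infinitely many other
states. Put
\[
  Y = \E[z_1 + \dots + z_\ell \mid S_\ell].
\]

\begin{lemma}
  \label{lem:directions}
  Let $z_t = D_t(S_{t-1})\xi_t$ with $d \times d$ matrices $\norm{D_t} \le 1$,
  and let $|\mathcal{A}_t| \le w$ for all $t$. Let $\ell = b^K$ for integers
  $b \ge 2$ and $K \ge b^{d+2}$. If $\E\norm{Y}^2 \ge (k+2\eps)\ell$ for an
  integer $0 \le k<d$ and $0<\eps<1$, then
  \[
    \log w \ge \frac{k+1}{2}\log \ell - C(d,\eps) K.
  \]
\end{lemma}

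\begin{lemma}
  \label{lem:cube}
  If the $z_t$ are scalars with $|z_t| \le 1$, and
  $\sum_t |\mathcal{A}_t| \le N$, then $\E Y^2 \le (4N)^{2/3}$.
\end{lemma}

The proofs are in Appendices~\ref{app:directions} and~\ref{app:cube}.

\subsection{Proof of the lower bounds}

We may assume $\norm{\hat x} \le 1$.

\paragraph{Hard problems}
Let $\theta$ be uniform on the ball of radius $1/2$. Let $\delta$ be
polynomially small in $n$, and set $r = \delta^{1/(1+\gamma)}n^{\eps}$, with
$\eps>0$ small enough that $r$ is polynomially small too. For
$\norm{h} \le \delta$, define
\[
  f_h(x) = \tfrac12 (x-\theta)^\top H (x-\theta)
  - \langle \Sigma^{1/2}h, x-\theta\rangle\, \chi(u),
  \qquad u = (x-\theta)/r.
\]
Take $F(x;W) = f_h(x) + \langle W,x\rangle$ with $W = \Sigma^{1/2}\xi$ and
$\xi \sim \normal(0,\Id)$. The cutoff is $\chi(u) = \chi_0(\eta'\log\norm{u})$,
where $\chi_0$ is smooth and monotone, equal to $1$ on $(-\infty,-1]$ and to
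$0$ on $[0,\infty)$. The score for $h$ of a gradient taken at $x$ is $D(x)\xi$,
with
\[
  D(x) = -\Sigma^{1/2}\big(\chi(u)\Id + u\nabla\chi(u)^\top\big)\Sigma^{-1/2}.
\]
It vanishes when $\norm{x-\theta}>r$. Given $\eta \in (0,1]$, we fix $\eta'>0$
so small that $\norm{D} \le 1+\eta$.

These problems lie in $\cls_\gamma(H,\Sigma)$. Indeed,
$\nabla^2 f_h = H + O(\delta/r)$. On a ball of radius $cr$ around $\theta$ we
have $\nabla f_h(x) = H(x-x\opt)$, where $x\opt = \theta + H^{-1}\Sigma^{1/2}h$.
Outside that ball $\norm{x-x\opt} \ge cr/2$, and the remainder in
Assumption~\ref{ass:f} is $O(\delta) = o(r\,\omega(cr/2))$.

Condition on all of the procedure's coins. Call a cache state \emph{active} at
step $t$ of processor $i$ if, from that state, the processor makes no access
in~(i) and queries within distance $r$ of $\theta$. The query made from such a
state does not depend on $\theta$. So the number $N_{it}$ of active states
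satisfies
\begin{equation}
  \label{eqn:active}
  \E_\theta N_{it} \le 2^M (2r)^d.
\end{equation}

\paragraph{Runs}
Fix $\theta$, $h$, the coins, and an oblivious schedule. Divide each processor's
steps into \emph{runs}. A step $\tau$ ends the current run if it contains an
access, if the next step begins with an access, if it is the processor's last
step, or if it is a \emph{checkpoint}. Checkpoints will depend only on
$\theta$, the coins, and the step at which the run began. The \emph{outcome} of
the run consists of $\tau$, the cache at the start of step $\tau$, and the
gradient obtained in that step. At most $2Q+m$ runs end for a reason other than
a checkpoint.

A run that begins with an access has one step. Any other run is a chain, whose
state is the cache until the run ends and the outcome afterwards. Its
increments $D(x_t)\xi_t$ vanish outside the active states.

Order the runs by their first actions, and let $O_j$ be the outcome of run $j$.
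Every access can be reconstructed from the outcomes of runs that have already
begun. Hence the starting data of run $j$, including its first query, are
functions of $O_1,\dots,O_{j-1}$, and $\hat x$ is a function of all the
outcomes. Also, $O_j$ is a function of the starting data and of fresh noise.
Let $Z$ be the total score and $Z_j$ the score of run $j$. It follows that
\[
  \E[Z \mid O_1,O_2,\dots] = \sum_j Y_j, \qquad
  Y_j = \E[Z_j \mid O_1,\dots,O_j],
\]
and that the $Y_j$ are martingale differences.

Give $h$ a smooth prior $\pi$ supported in the ball of radius $\delta$, with
Fisher information $C\delta^{-2}\Id$. Put $\hat h = \Sigma^{-1/2}H(\hat
x-\theta)$. Integration by parts in the Gaussian likelihood of all the
gradients gives $\E[(\hat h-h)(Z+\nabla\log\pi(h))^\top] = \Id$. In this
identity we may replace $Z$ by $\sum_j Y_j$. The Cauchy--Schwarz inequality
then yields the van Trees bound~\cite{GL}
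\begin{equation}
  \label{eqn:vantrees}
  \E\norm{\hat x-x\opt}^2 \ge
  \tr\big[\Sigma^{1/2}H^{-2}\Sigma^{1/2}(\info + C\delta^{-2}\Id)^{-1}\big],
  \qquad \info = \E\sum_j Y_jY_j^\top.
\end{equation}
Here expectations also average over $\theta$, $h$, and the coins.

\paragraph{Proof of Theorem~\ref{thm:constant}(a)}
Take any schedule of $n$ steps, and $\delta = n^{-1/2}\log n$. We always have
$\info \preceq (1+\eta)^2 n\,\Id$. We claim that
\begin{equation}
  \label{eqn:trace}
  \tr \info \le (1+\eta)^2(k+o(1))\,n.
\end{equation}
We may assume $k<d$, so that $\kappa<k+1$. Let
\[
  b = \lfloor(\log n)^{1/(d+3)}\rfloor, \quad
  K = \Big\lfloor\frac{(1-q-\eps)\log n}{\log b}\Big\rfloor, \quad
  \ell = b^K, \quad w = n^\eps\max\{1,2^Mr^d\}.
\]
Then $b^{d+2} \le K = o(\log n)$ and $\ell = n^{1-q-\eps+o(1)}$. For small
$\eps$ we have $2\log w \le (k+1-c)\log\ell$. Make the $\ell$th step of a run a
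checkpoint. There are then at most $n/\ell+2Q+m = (1+o(1))n/\ell$ runs.

By~\eqref{eqn:active}, the expected number of steps with $N_{it}>w$ is $o(n)$.
Deleting their increments changes $Z$, and hence $\sum_jY_j$, by $o(\sqrt n)$
in $L^2$. After the deletion, apply Lemma~\ref{lem:directions} to
$D/(1+\eta)$. It gives $\E\norm{Y_j}^2 \le (1+\eta)^2(k+o(1))\ell$, uniformly
over the starting data. One-step runs satisfy this bound trivially. Summing
proves~\eqref{eqn:trace}.

The matrix $\Sigma^{1/2}H^{-2}\Sigma^{1/2}$ has eigenvalues $\sigma_i$. Work in
its eigenbasis, and use $(A^{-1})_{ii} \ge 1/A_{ii}$ for $A \succ 0$. Since
$\delta^{-2}=o(n)$, inequality~\eqref{eqn:vantrees} gives
$\liminf n\risk_n \ge V_k/(1+\eta)^2$. Let $\eta \downarrow 0$. \qed

\paragraph{Adaptive schedulers}
From now on take $\eta=1$. Consider the schedule that runs the processors one
after another, for $\lceil 2n/m\rceil$ steps each. It has at most $3n$ steps.
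To \emph{stall} a processor is to abandon it just before the last action of a
run, and move on to the next processor.

\begin{lemma}
  \label{lem:stall}
  Suppose that checkpoints use only coins already tossed, and that the expected
  number of runs is at most $7Q$ however processors are stalled. Suppose also
  that the first coordinate of $Y_j$ has second moment at most $\iota$, for all
  $\theta$, $h$, coins, and starting data. If $28\,Q\delta\sqrt\iota \le m$,
  then the procedure has worst-case risk at least $c\delta^2$ against adaptive
  schedulers.
\end{lemma}

\begin{proof}
Let $h_0=0$ and $h_1=(\delta,0,\dots,0)$. Given the starting data of a run, let
$P_0,P_1$ be the corresponding laws of its outcome. For an event $A$ determined
by the outcome, $\nabla_h \P_h(A) = \E_h[1_AY_j]$. Thus
$\norm{P_0-P_1}_{\rm TV} \le \delta\sqrt\iota$.

Under $h_i$, let the scheduler observe the outcome $O$ and stall the processor
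with probability $1-\min\{1,(dP_{1-i}/dP_i)(O)\}$. This ratio involves only
coins already tossed. Record $O$ if the processor continues, and a blank if it
is stalled. Under either hypothesis the record has law $P_0\wedge P_1$, plus an
atom at the blank of mass $\norm{P_0-P_1}_{\rm TV}$. So the sequence of
records has the same law under $h_0$ and $h_1$. It determines the shared
memory.

The expected number of stalls is at most $7Q\delta\sqrt\iota \le m/4$. With
probability at least $1/2$ there are therefore at most $m/2$. The actual
scheduler follows this rule but refuses to exceed $m/2$ stalls, so at least $n$
steps finish. The two minimizers are at distance at least $c\delta$, and the
two laws of $\hat x$ share mass at least $1/2$ on average over $\theta$. The
result follows.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:constant}(c)}
Use $\chi \equiv 1$, so that $f_h$ is quadratic and lies in
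$\cls_\gamma(H,\Sigma)$. Make the $\lceil n/Q\rceil$th step of a run a
checkpoint. There are at most $6Q$ runs, and we can take $\iota = 2n/Q$
whatever the cache size. Apply Lemma~\ref{lem:stall} with
$\delta = cm/\sqrt{nQ}$. \qed

\paragraph{Proof of the lower bound in Theorem~\ref{thm:rate}}
Define the continuous, non-increasing function
\[
  \Psi(a) = \Big(\min\Big\{\frac{1-q}{2}, \frac{1-q+\mu-ad}{3}\Big\}\Big)_+.
\]
Then $a\opt$ is the unique solution of $a = \beta+\Psi(a)$. Fix $a>a\opt$, and
let $\delta = n^{-a}$ and $\bar N = 3n2^M(2r)^d$. Declare a checkpoint as soon
as the run has at least $n/Q$ steps, or the sum of $N_{it}$ over its steps
reaches $\bar N/Q$. By~\eqref{eqn:active}, a schedule with at most $3n$ steps
has at most $2Q+m+3Q+Q \le 7Q$ runs in expectation, with or without stalls.

Consider the component of a run's score along a unit vector. Given the starting
data, the checkpoint is at a fixed step, and that step contributes $O(1)$ in
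$L^2$. The earlier steps number fewer than $n/Q$ and have fewer than $\bar N/Q$
active states in total. Multiply their increments by
$1\{\norm{\xi_t} \le C\sqrt{\log n}\}$. By symmetry they remain centered, and
their sum changes by $O(1)$ in $L^2$. By Lemma~\ref{lem:cube}, every unit
component of $Y_j$ has second moment at most
\[
  \iota = C\log n\,\big(1+\min\{n/Q,(\bar N/Q)^{2/3}\}\big)
  \le n^{2\Psi(a)+d\eps}.
\]
We know that $a>\beta+\Psi(a)$; take $\eps$ small. If $\beta=q/2$, then
$\info \preceq 7Q\iota\,\Id \preceq \delta^{-2}\Id$, and~\eqref{eqn:vantrees}
gives $\risk_n \ge c\delta^2$. Otherwise the scheduler is adaptive and
$\beta=q-p$. Then $Q\delta\sqrt\iota = o(m)$, and Lemma~\ref{lem:stall} gives
the same bound. Let $a \downarrow a\opt$. \qed

\subsection{Proof of the upper bounds}

\paragraph{Jobs and rounds}
A \emph{job} is a program of exactly $B$ steps with $O(\log n)$ accesses. It
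begins by reading its description and ends by reporting a result. Each
processor performs jobs back to back, so its clock gives its position within
the job. A \emph{round} posts one description and closes when $J$ results for
it have arrived. The access that closes a round posts the next one. Late
results are discarded. A processor that finds the last round closed makes no
further accesses.

At most $J+m$ jobs start in a round. All rounds therefore finish if
\begin{equation}
  \label{eqn:budget}
  B\sum_{\rm rounds}(J+m) < n,
\end{equation}
and the traffic is at most $C\log n\sum_{\rm rounds}(J+m)$.

Number a round's jobs in the order in which they start, and assign them
independent packets of samples and coins in that order. Conditionally on the
history when the round opens, the results they would produce are i.i.d. An
oblivious scheduler delivers a set of $J$ results that does not depend on their
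values. An adaptive scheduler delivers $J$ of the first $J+m$, which differ
from the first $J$ by at most $m$ exchanges.

Below, $\varrho = 1-\lambda/(2L)$. We use the fact that
$x \mapsto x-\nabla f(x)/L$ is $(1-\lambda/L)$-Lipschitz. \emph{Random
rounding} means unbiased rounding to adjacent grid points, independently in
each coordinate.

\subsubsection{Proof of Theorem~\ref{thm:constant}(b)}

By (a) we may assume $k \ge 1$, and then $\kappa>k$. Choose $\eps>0$ with
\begin{equation}
  \label{eqn:fits}
  d\Big(\frac{1}{2(1+\gamma)}+\eps\Big) + \frac{k(1-q+\eps)}{2} < \mu
\end{equation}
and $p<q-\eps$. In the adaptive case also require $2p<q-\eps$. Let
$B \asymp n^{1-q+\eps}$ be a power of two, let $r = n^{-1/(2(1+\gamma))-\eps}$,
and let $N_0 = \lceil\log n\rceil$.

\paragraph{Measuring $k$ directions}
Write a point $x$ of the unit ball as a convex combination $\sum_v w_vv$ of the
vertices of its cell in the grid $r\mathbb{Z}^d$. Put
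$\bar g(x) = \sum_v w_v\nabla f(v)$. With $\Delta = \norm{x-x\opt}$ and
$r'=r\sqrt d$,
\begin{equation}
  \label{eqn:interp}
  \norm{\bar g(x)-\nabla f(x)} \le Lr', \qquad
  \norm{\bar g(x)-H(x-x\opt)} \le L(\Delta+r')\,\omega(\Delta+r').
\end{equation}
Let $U$ be a $k\times d$ matrix with $\norm{U} \le C$ and entries in
$N_0^{-1}\mathbb{Z}$. The job $(v,U)$ queries $v$ at each step and randomly
rounds $Ug$ to $N_0^{-1}\mathbb{Z}^k$. It keeps the running sum $G_t$ modulo
$\lceil 8\sqrt B\log^2n\rceil$ in each coordinate, and reports the residue at
$t=1,2,4,\dots,B$. The cache holds
$d\log_2(1/r)+\frac k2\log_2B+O(\log\log n)$ bits, which is at most $M$
by~\eqref{eqn:fits}.

By Bernstein's inequality, with probability $1-O(n^{-2})$ every job has
$\norm{G_t-\E G_t} \le \sqrt B\log^2n$ for all $t \le B$. Then $G_1$ and each
$G_{2t}-2G_t$ are smaller than half the modulus, so the residues determine
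$G_B$. Our output is bounded. We may therefore analyze the procedure as if it
always received $G_B$, at a cost of $O(n^{-2})$ in risk.

To take a \emph{measurement of size} $N \in (0,n]$, run a round of
$\lceil w_vN/B\rceil$ jobs for each vertex with $w_v>0$, and combine the sample
means with weights $w_v$. The result is $U\bar g(x)+\zeta+\zeta'$. Conditionally
on the past, $\zeta$ is centered and
\begin{equation}
  \label{eqn:measure}
  \E\zeta\zeta^\top \preceq
  \frac1N\Big(\sum_vw_vU\Sigma(v)U^\top+N_0^{-2}\Id\Big), \quad
  \norm{\zeta}_{L^4} \le \frac{C}{\sqrt N}, \quad
  \norm{\zeta'}_{L^4} \le \frac{n^{1/2-c}}{N}.
\end{equation}
For an oblivious scheduler $\zeta'=0$. For an adaptive one, $\zeta'$ is the
effect of the exchanges. The largest centered job sum in a round has $L^4$ norm
$O(\sqrt B\log^2n)$, so $\norm{\zeta'}_{L^4} \le Cm\sqrt B\log^2n/N$. The last
bound in~\eqref{eqn:measure} then follows from $2p<q-\eps$.

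The procedure has three phases. Put $s = N_0^{-1/4}$ and
$\tau = s+\omega(2s)$, so that $\tau \to 0$.

\paragraph{Phase 1: localization}
Choose $T = O(\log n)$ with $\varrho^T \le 1/n$, and let $x_0=0$. For
$j=1,\dots,T$, estimate $\bar g(x_{j-1})$ one coordinate at a time, by
measurements of size $N_j = \tau n\varrho^{T-j}$. Call the estimate $\hat g_j$,
and set $x_j = \Pi(x_{j-1}-\hat g_j/L)$.

We have $\norm{\bar g(x)-\nabla f(x)} \le \lambda\Delta/2+o(n^{-1/2})$. This
follows from the first bound in~\eqref{eqn:interp} if $\Delta \ge 2Lr'/\lambda$.
Otherwise it follows from the second and Assumption~\ref{ass:f}, since
$r\,\omega(Cr) = o(n^{-1/2})$. Hence
\[
  \norm{x_j-x\opt}_{L^4} \le \varrho\norm{x_{j-1}-x\opt}_{L^4}
  + CN_j^{-1/2} + Cn^{1/2-c}/N_j + o(n^{-1/2}).
\]
Summing the recursion gives $\norm{x_T-x\opt}_{L^4} \le C(\tau n)^{-1/2}$.

\paragraph{Phase 2: estimating $H$ and $\Sigma$}
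Collect $N_0$ gradients at $x_T$ and at each of its $d$ coordinate shifts by
$s$. Each gradient is obtained and reported in the first step of its own job,
so no cache is needed. Let $\hat H$ be the matrix of finite differences of the
sample means, projected in Frobenius norm onto the symmetric matrices with
spectrum in $[\lambda,L]$. When $\norm{x_T-x\opt} \le s$, the differences have
bias $O(\omega(2s))$ and noise $O(s)$ in $L^4$. The complementary event has
polynomially small probability. So $\norm{\hat H-H}_{L^4} \le C\tau$. Let
$\hat\Sigma$ be the sample covariance at $x_T$, with spectrum projected to
$[\lambda,2L^2]$. It converges to $\Sigma$ in probability, uniformly over the
class.

\paragraph{Phase 3: one Newton step}
Let the orthogonal matrix $E$ diagonalize $\hat H^{-1}\hat\Sigma\hat H^{-1}$,
with eigenvalues $\hat\sigma_i$. Let $\phi$ solve~\eqref{eqn:Vk} for these
eigenvalues. Then $\sum_i\phi_i=k$ and $\phi_i \ge c$. The vertices of
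$\{\phi \in [0,1]^d:\sum_i\phi_i=k\}$ are the indicators of $k$-element sets
$A$, so $\phi$ is a convex combination $\sum_A\pi_A1_A$.

Let $U$ be $E^\top\hat H^{-1}$ with entries rounded to $N_0^{-1}\mathbb{Z}$,
and let $n' = (1-\sqrt\tau)n$. For each $A$ with $\pi_A>0$, take a measurement
$y^A$ of size $\pi_An'$ at $x_T$, using the rows of $U$ in $A$. Output
\[
  \hat x = \Pi(x_T-Ey), \qquad y_i = \sum_{A \ni i}\frac{\pi_A}{\phi_i}y^A_i.
\]
By~\eqref{eqn:interp} and the Cauchy--Schwarz inequality,
\[
  \norm{x_T-x\opt-EU\bar g(x_T)}_{L^2}
  \le C\tau(\tau n)^{-1/2}+o(n^{-1/2}) = o(n^{-1/2}).
\]
The terms $\zeta'$ also contribute $o(n^{-1/2})$. The terms $\zeta$ of
different measurements are uncorrelated. By~\eqref{eqn:measure}, they
contribute to $y_i$ a conditional variance of at most
$(\hat\sigma_i+e_i)/(\phi_in')$, where $e_i$ is bounded and tends to zero in
probability. Since $V_k$ is continuous in the eigenvalues,
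$n\E\norm{\hat x-x\opt}^2 \le V_k+o(1)$, uniformly over problems and
schedulers.

There are $O(\log n)$ rounds. The left side of~\eqref{eqn:budget} is at most
$n'+O(\tau n)+O(mB\log n)$, which is less than $n$. The traffic is
$O((n/B)\log n) \le Q$. \qed

\subsubsection{Proof of the upper bound in Theorem~\ref{thm:rate}}

A \emph{coin} here is a program of fixed length with output $\pm1$. The next
lemma, proved in Appendix~\ref{app:amplify}, trades time for memory.

\begin{lemma}
  \label{lem:amplify}
  Let $1 \le \Gamma \le n$. From a coin of length $u$ and mean $b_0$, with
  $|b_0|\Gamma \le 1$, one can build a coin of length at most
  $u\Gamma^3n^{o(1)}$ that uses $o(\log n)$ more bits of cache and no accesses.
  Its mean has the sign of $b_0$ and magnitude at least
  $|b_0|\Gamma n^{-o(1)}$. The construction does not depend on $b_0$.
\end{lemma}

Fix $0<a<a\opt$ and $\delta=n^{-a}$. Take $0<\eps<\min\{\mu,q-p,\beta/3\}$, to
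be decreased below. Let $B = \lceil n^{1-q}\rceil$, and use
$J = \lceil n^{q-\eps}\rceil$ in every round. With $O(\log n)$ rounds,
both~\eqref{eqn:budget} and the traffic bound hold.

\paragraph{Reduction to sign tests}
We maintain a point $x$ on a grid of mesh $\lambda\delta/(4L\sqrt d)$, and a
radius $\rho \ge \norm{x-x\opt}$. We start from $x=0$ and $\rho=1$. Let
$c_0 = \lambda/(8\sqrt d)$. For each coordinate $i$ and each threshold
$t \in c_0\rho\mathbb{Z}$ with $|t| \le (L+2c_0)\rho$, one round tests the sign
of $\Delta = \partial_if(x)-t$. Note that $|\Delta| \le C\rho$.

Suppose each test is correct whenever $|\Delta| \ge c_0\rho$. The largest
threshold with a positive answer is then within $2c_0\rho$ of
$\partial_if(x)$, so we know $\nabla f(x)$ to within $\lambda\rho/4$. After a
gradient step of size $1/L$ and rounding to the grid, we can replace $\rho$ by
$\varrho\rho$. After $O(\log n)$ rounds, $\rho<\delta$. (If a coordinate gets no
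positive answer, or $\norm{x}$ exceeds $2$, we output $0$.)

It suffices to build a job that, when $|\Delta| \ge c_0\rho$, outputs a coin
whose mean has the sign of $\Delta$ and magnitude at least $n^{-\beta+2\eps}$.
The sum of $J$ such coins has mean of magnitude at least $n^{q-\beta+\eps}$.
This dominates $\sqrt J\log n$, and in the adaptive case it also dominates
$2m$. By Hoeffding's inequality, majority votes then make all required tests
correct with probability $1-O(n^{-2})$.

\paragraph{The job}
Define $\alpha$ by $n^\alpha = \max\{1,n^{-\beta+3\eps}/\rho\}$. Then
\[
  n^{-\beta+3\eps} \le \rho n^\alpha \le 1, \qquad
  0 \le \alpha \le (a-\beta+3\eps)_+.
\]
For an integer $1 \le u \le 2n^{2\alpha}$, the \emph{base coin} adds $u$
samples of $g_i-t$, each randomly rounded to an integer. If the running sum
ever exceeds $\sqrt u\log^2n$ in magnitude, the output is a fair coin.
Otherwise its conditional mean is the final sum divided by $\sqrt u\log^2n$.
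Since $u|\Delta| \le C\sqrt u$, Bernstein's inequality shows that the mean of
the base coin is $\sqrt u\,\Delta/\log^2n+O(n^{-2})$.

If $a<\beta$, take $\eps$ so small that $\alpha=0$. A base coin with $u=1$ then
suffices. It is computed in the first step of the job, in which $x$ is read.

Now let $\beta \le a<a\opt$, and put $\nu = \mu-ad-\eps$. For small $\eps$,
the definition of $a\opt$ gives
\begin{equation}
  \label{eqn:length}
  \max\{2\alpha,3\alpha-\nu\} \le 1-q-c.
\end{equation}
Use $u = \lceil n^{2\min\{\nu_+,\alpha\}}\rceil$, and amplify by
Lemma~\ref{lem:amplify} with $\Gamma = n^{(\alpha-\nu_+)_+}$. As
$\sqrt u\,\Gamma \asymp n^\alpha$, the lemma applies. The new mean has
magnitude at least $\rho n^{\alpha-o(1)} \ge n^{-\beta+2\eps}$, and the length
is at most $n^{\max\{2\alpha,3\alpha-\nu_+\}+o(1)}$. The coin needs
$(\nu_++o(1))\log_2n$ bits, including the indices of $\rho$, $i$, and $t$. The
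point $x$ needs $ad\log_2n+O(1)$ bits. If $\nu \ge 0$, everything fits in the
cache, and by~\eqref{eqn:length} the coin fits in one job.

If $\nu<0$, we store $\lceil-\nu\log_2n\rceil$ bits of $x$ in the clock. Divide
the job into one slot for each value of these bits, and run the coin only in
the slot for the true value. By~\eqref{eqn:length} the slots are long enough,
and the rest of $x$ takes $(\mu-\eps)\log_2n+O(1)$ bits. The processor reaches
the slot by following the binary expansion of its starting step. At each access
it reads an exponent $j$, and it idles until its position in the job is next a
multiple of $2^j$. This takes $O(\log n)$ accesses.

Thus $\risk_n \le n^{-2a}+O(n^{-2})$. Let $a \uparrow a\opt$. \qed

\section{Discussion and conclusions}

In the model studied here, asynchrony has no first-order statistical cost once
traffic is polynomially above two thresholds. One comes from the precision
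needed to carry a sum from one access to the next. The other comes from a
scheduler's ability to choose which sums arrive. Mini-batching reaches both.
When the cache is too small for that but $\kappa>1$, it is optimal to discard
directions and keep the remaining ones at full precision.

Several questions remain. Our dimension is fixed, and the lower-order terms
depend badly on it. We do not find the constant at integer $\kappa$ or at
$q=2p$, or the full rate diagram for $\gamma>0$. The clock is free, and the
procedure for Theorem~\ref{thm:rate} relies on this heavily. Finally, our
procedures use atomic accesses, each involving a number of real values that
depends only on $d$. We have not shown that coordinatewise additions suffice.

\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:directions}}
\label{app:directions}

Constants here depend only on $d$ and $\eps$. The plan is to show that, at most
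of the $K$ time scales, the current state nearly determines a random walk
spread over about $b^{(k+1)/2}$ cells.

\paragraph{Scales}
Let $\F_s = \sigma(\xi_1,\dots,\xi_s)$. For an integer interval $I=(s,t]$, put
\[
  Y_I = \E\Big[\sum_{i \in I}z_i \,\Big|\, \F_s,S_t\Big], \qquad
  R_I = \frac{1}{|I|}\E[Y_IY_I^\top \mid \F_s].
\]
By the Markov property, $Y_I$ is a function of $(S_s,S_t)$. Given $\F_s$ it is
centered, and $0 \preceq R_I \preceq \Id$. The Jensen and Burkholder
inequalities give $\E[\norm{Y_I}^3 \mid \F_s] \le C|I|^{3/2}$. Conditioning also
on the noise after $t$ does not change $Y_I$. So for any partition of $I$ into
intervals $I'$, the $Y_{I'}$ are martingale differences and
\begin{equation}
  \label{eqn:tower}
  Y_I = \E\Big[\sum_{I'}Y_{I'} \,\Big|\, \F_s,S_t\Big].
\end{equation}

Let $T$ be uniform on $\{1,\dots,\ell\}$ and independent of the noise. For
$0 \le j \le K$, let $I_j = (s_j,s_j+b^{K-j}]$ be the $b$-adic interval
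containing $T$. Let $\G_j$ be generated by $I_j$ and the noise up to $s_j$.
Write $R_j = R_{I_j}$ and $\rho_j = \tr R_j$. By~\eqref{eqn:tower},
$R_j \preceq \E[R_{j+1} \mid \G_j]$. As $R_j \succeq 0$, this implies
$\E\langle R_j,R_{j+1}-R_j\rangle \ge 0$, and therefore
\begin{equation}
  \label{eqn:variation}
  \sum_{j<K}\E\norm{R_{j+1}-R_j}_{\rm F}^2 \le \E\norm{R_K}_{\rm F}^2 \le d.
\end{equation}

Let $\mathcal{E}$ be the event that $\rho_j \ge k+\eps$ for all $j$. The
submartingale $\rho_j$ starts at $k+2\eps$ or more and is at most $d$, so
optional stopping gives $\P(\mathcal{E}) \ge \eps/d$. On $\mathcal{E}$, the
state $S := S_{T-1}$ is active, since $\rho_K>0$. Also, every $R_j$ has $k+1$
eigenvalues that are at least $\eps/d$. Write $\P'$ and $\E'$ for conditioning
on $\mathcal{E}$. Then $\E'X \le C\E X$ for $X \ge 0$.

Fix $j \le K-d-3$ and put $j' = j+d+3$. Call the level-$j'$ subintervals of
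$I_j$ \emph{fine}. Define
\[
  a_j = \frac{s_{j+1}-s_j}{|I_{j+1}|}, \qquad
  X_j = |I_{j+1}|^{-1/2}\sum_{\text{fine } I' \subset (s_j,s_{j+1}]}Y_{I'},
  \qquad \hat X_j = \E[X_j \mid T,\F_{s_j},S].
\]
The digit $a_j$ is uniform on $\{0,\dots,b-1\}$.

\paragraph{The state predicts $X_j$}
By~\eqref{eqn:tower}, the sum of all fine $Y_{I'}$ differs from $Y_{I_j}$ by a
vector with second moment $|I_j|(\E\rho_{j'}-\E\rho_j)$. The fine terms inside
$I_{j+1}$ have a sum with second moment at most $d|I_{j+1}|$. The fine terms
after $I_{j+1}$, and $Y_{I_j}$ itself, are functions of $T$, $\F_{s_j}$, $S$,
and $(\xi_t)_{t \ge T}$. Adding $(\xi_t)_{t \ge T}$ to the conditioning does
not change $\hat X_j$. Since conditional expectation is the best predictor,
\[
  \E\norm{X_j-\hat X_j}^2 \le 2d+2b(\E\rho_{j'}-\E\rho_j).
\]
The differences telescope and $b \le K$, so
\begin{equation}
  \label{eqn:predict}
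  \sum_j\E'\norm{X_j-\hat X_j}^2 \le CK.
\end{equation}

\paragraph{The past alone does not}
Condition on $T$ and $\F_{s_j}$, and let $\Lambda = b^{d+2}$. A summand of
$X_j$ has covariance $R_{I'}/\Lambda$ given its past. By Taylor expansion, its
conditional characteristic function at $v$ differs from
$\exp(-v^\top R_jv/(2\Lambda))$ by at most
\[
  \frac{\norm{v}^2\norm{R_{I'}-R_j}}{2\Lambda}
  + \frac{C(1+\norm{v}^4)}{\Lambda^{3/2}}.
\]
There are $b\Lambda$ fine intervals. Replace the summands one at a time,
starting from the last. This shows that the characteristic function of $X_j$ is
within $C(1+\norm{v}^4)\Delta_j$ of $\exp(-a_jv^\top R_jv/2)$, where
\[
  \Delta_j = b\big(\E[\norm{R_{j'}-R_j} \mid \G_j]+\Lambda^{-1/2}\big).
\]
Integrating over $v \sim \normal(0,\Id)$ gives, for every $y$,
\[
  \E\big[e^{-\norm{X_j-y}^2/2} \mid T,\F_{s_j}\big]
  \le \det(\Id+a_jR_j)^{-1/2}+C\Delta_j.
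\]
The determinant is at most $b^d$. Hence
\begin{equation}
  \label{eqn:spread}
  -\log\E\big[e^{-\norm{X_j-y}^2/2} \mid T,\F_{s_j}\big]
  \ge \tfrac12\log\det(\Id+a_jR_j)-Cb^{d/2}\Delta_j.
\end{equation}
By~\eqref{eqn:variation} and $K \ge b^{d+2}$,
\begin{equation}
  \label{eqn:errors}
  \sum_jb^{d/2}\,\E'\Delta_j \le Cb^{1+d/2}(\sqrt K+K\Lambda^{-1/2}) \le CK.
\end{equation}

\paragraph{Counting states}
Under $\P'$, given $(T,S)=(t,s)$, the noise has the Gaussian law conditioned on
an event of probability $\ell\,\P(\mathcal{E})\,\P'(T=t,S=s)$. Its relative
entropy from the Gaussian law is minus the logarithm of this probability. The
pair $(T,S)$ takes at most $\ell w$ values under $\P'$. So the average relative
entropy is at most $\log w+\log(d/\eps)$.

Apply the chain rule for relative entropy to the consecutive noise blocks
$(s_j,s_{j+1}]$. Given $T$, $S$, and $\F_{s_j}$, the vector $\hat X_j$ is
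constant and $X_j$ is a function of block $j$. Bound the $j$th term by the
inequality ${\rm KL}(P_1\|P_0) \ge \E_{P_1}\varphi-\log\E_{P_0}e^\varphi$, with
$\varphi = -\norm{X_j-\hat X_j}^2/2$.
By~\eqref{eqn:predict}--\eqref{eqn:errors},
\[
  \log w \ge \tfrac12\sum_j\E'\log\det(\Id+a_jR_j)-CK.
\]
On $\mathcal{E}$, the determinant is at least $((1+a_j)\eps/d)^{k+1}$. Also,
$\E\log(b/(1+a_j)) = \log b-(\log b!)/b \le 1$, so
$\E'\log(1+a_j) \ge \log b-C$. There are $K-d-2$ values of $j$, and
$\log b \le K$. The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}
\label{app:cube}

Let $Y_t = \E[z_1+\dots+z_t \mid S_t]$, so that
$Y_t = \E[Y_{t-1}+z_t \mid S_t]$. We pass from $Y_{t-1}$ to $Y_t$ by adding
$z_t1\{S_{t-1}=s\}$ for one active $s$ at a time, and then taking a conditional
expectation. Track the convex function $y \mapsto \E|X-y|$ of the current
variable $X$. Conditional expectation cannot increase it. The addition for $s$
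changes it only on $(v-1,v+1)$, where $v$ is the value of $Y_{t-1}$ at $s$.

Let $U_0(y)=|y|$. At the $i$th addition, obtain $U_i$ by replacing $U_{i-1}$ by
its chord on $[v-1,v+1]$. Each $U_i$ is convex and $1$-Lipschitz, and equals
$|y|$ outside a bounded set. By convexity and induction, $U_i$ dominates the
tracked function. Let $U$ be the last $U_i$, and put
$A = \int(U(y)-|y|)\,dy$. Since $Y$ is centered,
\[
  \E Y^2 = \int(\E|Y-y|-|y|)\,dy \le A.
\]

The difference $d_i = U_i-U_{i-1}$ vanishes outside $(v-1,v+1)$, and $U_i'$ is
constant on that interval. Therefore
\[
  \int\big(U_{i-1}'^{\,2}-U_i'^{\,2}\big) = \int d_i'^{\,2}, \qquad
  \Big(\int d_i\Big)^2 = \Big(\int(y-v)\,d_i'(y)\,dy\Big)^2
  \le \frac23\int d_i'^{\,2}.
\]
There are at most $N$ additions. Summing and using Cauchy--Schwarz,
\[
  A^2 \le \frac{2N}{3}\int(1-U'^{\,2})
  \le \frac{4N}{3}\int|U'(y)-{\rm sign}(y)|\,dy = \frac{8N}{3}U(0).
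\]
Finally, $U(y)-|y| \ge (U(0)-2|y|)_+$, so $A \ge U(0)^2/2$. Hence
$A^{3/2} \le 8\sqrt2N/3 \le 4N$. \qed

\subsection{Proof of Lemma~\ref{lem:amplify}}
\label{app:amplify}

Let $s = \lceil\exp\sqrt{\log n}\rceil$, and choose $K$ with
$s^K \le \Gamma<s^{K+1}$. Then $K \le \sqrt{\log n}$. Level $0$ is the given
coin. Level $j$ runs a walk from $0$ for $s^2$ moves. The moves are
level-$(j-1)$ coins, and the walk freezes on reaching $\pm s$. The output has
conditional mean equal to the final position divided by $s$.

Let $b_j$ be the mean at level $j$, and $\tau \le s^2$ the number of moves made.
Wald's identity gives $b_j = b_{j-1}\E\tau/s$. In particular
$|b_j| \le s^j|b_0|$, so $|b_{j-1}| \le 1/s$ for $j \le K$. The drift over
$\lfloor s^2/8\rfloor$ moves is then at most $s/8$. By Kolmogorov's inequality,
the walk survives those moves with probability at least $1/2$. So
$\E\tau \ge s^2/20$, and $b_K$ has the sign of $b_0$, with
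\[
  |b_K| \ge (s/20)^K|b_0| \ge \Gamma n^{-o(1)}|b_0|.
\]

To avoid a stack, give each move $2s-1$ time slots, one for each interior
position. The processor runs the lower-level coin in the slot of its current
position, and idles in the others. While that coin runs, the clock identifies
the position, which need not be stored. While idling, the processor stores one
level, one position, and a flag recording whether it has made the current move.
The extra cache is $O(\log(Ks)) = o(\log n)$ bits. The length is at most
$u(2s^3)^K \le u\Gamma^3n^{o(1)}$. \qed

\end{document}
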